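# Necessary Optimality of Elements in Bottleneck Constraint Problems with Ill-known Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper two questions of Kasperski and Zieliński on bottleneck problems with interval weights are studied: whether the maximal deviation of an element is given by a formula, and how hard it is to decide that an element is necessarily optimal. Both are answered for two families of problems described by a fixed finite constraint language over any finite domain, provided that variables can be fixed to constants and the deterministic problem is polynomially solvable. If the elements are groups of at most $c$ soft constraints, for a fixed $c\ge2$, then a dichotomy holds. Either the maximal deviation is attained in a scenario that raises boundedly many weights, and is polynomially computable, or deciding necessary optimality is coNP-complete. A decidable algebraic condition separates the two cases. If the elements are 0-1 variables, then exactly one further case appears, that of linear equations modulo 2. There necessary optimality is polynomially decidable, but the maximal deviation is NP-hard to approximate. The results are extended to trapezoidal fuzzy weights.

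*Keywords:* bottleneck combinatorial optimization, interval, necessary optimality, possibility theory, constraint satisfaction, dichotomy

## 1. Introduction

In a *bottleneck problem* the cost of a feasible subset of a ground set $E$ is the largest weight of its elements. Suppose that each weight is only known to lie in an interval. An element is *necessarily optimal* if it belongs to some optimal solution whatever the weights turn out to be. Its *maximal deviation* is the largest loss that can result from insisting on it. These notions tell us which decisions can be taken before the weights are revealed. They are also the basis of the possibilistic treatment of fuzzy weights.

Much of the interval analysis of a bottleneck problem reduces to its deterministic version. Averbakh [1] showed this for the minmax regret criterion. Kasperski and Zieliński [2] showed it for the possible and necessary optimality of solutions, and they gave a formula for the minimal deviation of an element. They obtained the maximal deviation of an element only for matroids, where a worst scenario raises a single weight. They left open both a general formula for this quantity and the complexity of deciding necessary optimality.

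Related results concern other objectives or other queries. For the linear sum objective, deciding whether an element can be optimal is NP-complete for paths, assignments and cuts [3] (see [4] for recent work), while necessary criticality in acyclic project networks is polynomially decidable [5]. Soft constraint problems with interval preferences were studied in [6], for complete solutions. We know of no earlier classification for necessarily optimal elements.

In this paper, we fix the types of constraints from which the feasible solutions may be built, and we classify all such choices in two models. We assume throughout that the language is finite, allows variables to be fixed, and has a polynomially solvable deterministic problem.

In the first model an element is a group of at most $c$ soft constraints sharing one weight. This is possibilistic constraint satisfaction [7] with ill-known priorities. We prove that for $c\ge 2$ the two questions of [2] have a single answer (Theorem 1). Either a formula of the matroidal kind holds, with boundedly many raised weights in place of one, or the problem is coNP-complete. In the second model the elements are 0-1 variables, as in the 0-1 programming formulation of [2], and there is no grouping. Here we obtain three cases (Theorem 2). In particular, a polynomial algorithm for the deterministic problem does not yield one for necessary optimality, unless P = NP.

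The proof of Theorem 1 uses the absorption theorem of Barto and Bulín [8]. The main step is to make it work relative to a given optimal solution. The condition obtained is a relative form of the directed Jónsson terms of [9]. The use of a chain of operations to produce large obstructions has a precedent in the work of Larose, Loten and Tardif [10].

Section 2 gives the definitions and the quoted results. Section 3 treats interval weights and Section 4 fuzzy ones. The longer proofs are collected in the appendix.

## 2. Preliminaries

Let $E$ be a finite ground set and $\Phi\subseteq2^E$ a set of feasible solutions. Each $e\in E$ has an interval $W_e=[\underline w_e,\overline w_e]$ with nonnegative rational endpoints. A *scenario* $S$ selects a weight $w_e(S)\in W_e$ for every $e$, independently. In scenario $S_B^+$ the elements of $B\subseteq E$ have their upper weights and all others their lower weights. Let $F(X,S)=\max_{e\in X}w_e(S)$, with $F(\emptyset,S)=0$.

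For an element $f$, let $\Phi_f$ be the set of solutions containing $f$. We always assume that $\Phi_f\neq\emptyset$, and we put

$$F^*(S)=\min_{X\in\Phi}F(X,S),\qquad F_f^*(S)=\min_{X\in\Phi_f}F(X,S),\qquad \delta_f(S)=F_f^*(S)-F^*(S).$$

The *maximal deviation* of $f$ is $\overline\delta_f=\max_S\delta_f(S)$, and $f$ is *necessarily optimal* if $\overline\delta_f=0$.

Let $D$ be a finite domain and $\mathcal H$ a finite set of relations on $D$ that contains $\{d\}$ for every $d\in D$. A *constraint* is a relation applied to a tuple of variables. The problem $\mathrm{CSP}(\mathcal H)$ asks whether a set of constraints over $\mathcal H$ can be satisfied. The sets $\mathcal H$ for which it is polynomially solvable are characterized in [11, 12].

Operations on $D$ act on tuples coordinatewise. A *polymorphism* is an operation that maps tuples of $H$ to a tuple of $H$, for every $H\in\mathcal H$. Polymorphisms map satisfying assignments to satisfying assignments. They are idempotent, that is $g(x,\dots,x)=x$, because they preserve singletons.

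A *table* of arity $s$ consists of variables $g(x_1,\dots,x_s)$, one for each point of $D^s$, and the constraints $g(h_1,\dots,h_s)\in H$ for all $H\in\mathcal H$ and $h_1,\dots,h_s\in H$. Its satisfying assignments are exactly the $s$-ary polymorphisms. By applying a table to the list of all tuples of a relation, we can express any nonempty relation that is preserved by all polymorphisms and has no two identical coordinates, using auxiliary variables [13].

We will need the following two results.

**Fact 1** (Barto and Bulín [8, Theorem 1.1]). *Consider finitely many relations on a finite set $A$, including all singletons, and a nonempty set $A_0\subseteq A$ preserved by their polymorphisms. Suppose that ternary polymorphisms $d_1,\dots,d_m$ satisfy $d_i(A_0,A,A_0)\subseteq A_0$ and*

$$d_1(x,x,z)=x,\qquad d_i(x,z,z)=d_{i+1}(x,x,z)\quad(i<m),\qquad d_m(x,z,z)=z.$$

*Then some polymorphism $\psi$ of arity $n\ge2$ takes a value in $A_0$ whenever at most one of its arguments lies outside $A_0$.*

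The hypothesis is directed Jónsson absorption, which implies Jónsson absorption (see [9, Section 2]).

**Fact 2** (Post [14]). *Let $\mathcal K$ be a set of idempotent operations on $\{0,1\}$ that contains the projections and is closed under composition. Suppose that it contains none of*

$$x\wedge x',\qquad \mathrm{majority}(x,x',y),\qquad y\vee(x\wedge x').\tag{1}$$

*Then $\mathcal K$ is generated by $x+x'+y \bmod 2$, or is generated by $x\vee x'$, or consists of the projections.*

## 3. Bottleneck constraint problems with interval-valued weights

### 3.1. Worst scenarios

We begin with two statements valid for every $\Phi$. A set $B\subseteq E$ is a *blocker* of $f$ if it meets every member of $\Phi_f$. It is *essential* if it is an inclusion-minimal blocker and some solution is disjoint from it. The first statement is in the spirit of the bottleneck duality of Edmonds and Fulkerson [15].

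**Proposition 1.** *If $\overline\delta_f>0$, then $\overline\delta_f=\delta_f(S_B^+)$ for some essential blocker $B$.*

PROOF. Let $\delta_f(S)>0$ and let $Y$ be optimal under $S$. The set $\{e:w_e(S)\ge F_f^*(S)\}$ is a blocker disjoint from $Y$, so it includes an essential blocker $B$. Then $F_f^*(S_B^+)\ge F_f^*(S)$ and $F(Y,S_B^+)\le F(Y,S)$. Hence $\delta_f(S_B^+)\ge\delta_f(S)$. □

For the bases of a matroid, the exchange property shows that only $\{f\}$ can be essential. This explains the formula of [2].

For $L\subseteq U\subseteq E$, an *$(L,U)$-witness* is a solution $Y\subseteq U$ such that $L\cup Y$ includes no member of $\Phi_f$. Let $0=\theta_0<\dots<\theta_\nu$ be the distinct numbers among $0$ and the interval endpoints, so that $\nu\le2|E|$. Put $L_l=\{e:\overline w_e\le\theta_l\}$ and $U_l=\{e:\underline w_e\le\theta_l\}$.

**Proposition 2.** *Let $\gamma$ be the largest value of $\theta_{l+1}-\theta_l$ over those $l<\nu$ for which an $(L_l,U_l)$-witness exists, and let $\gamma=0$ if there is no such $l$. Then $\gamma\le\overline\delta_f\le\nu\gamma$.*

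PROOF. If $Y$ is an $(L_l,U_l)$-witness, then under $S^+_{E\setminus Y}$ we have $F^*\le\theta_l$ and $F_f^*\ge\theta_{l+1}$. Thus $\gamma\le\overline\delta_f$.

Now let $\overline\delta_f>0$, and take the worst scenario $S$ given by Proposition 1. Then $F^*(S)=\theta_i$ and $F_f^*(S)=\theta_j$ for some $i<j$. Let $Y$ be optimal under $S$. For $i\le l<j$, all elements of $L_l\cup Y$ weigh at most $\theta_l$ under $S$, so $Y$ is an $(L_l,U_l)$-witness. Hence $\theta_j-\theta_i\le\nu\gamma$. □

### 3.2. Problems with soft constraints

A *language* is a triple $\mathcal L=(D,\mathcal H,\mathcal S)$, where $\mathcal S\subseteq\mathcal H$ is a set of nonempty *soft* relations. An instance of $\mathcal{BP}(\mathcal L,c)$ consists of variables, *hard* constraints over $\mathcal H$, and a ground set $E$. Each element carries at least one and at most $c$ constraints over $\mathcal S$. Different elements may carry the same constraint.

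An assignment $\mathbf x$ is *feasible* if it satisfies the hard constraints. It yields the solution

$$X(\mathbf x)=\{e\in E:\ \mathbf x\text{ violates a constraint of }e\},$$

and $\Phi$ is the set of these solutions. So an assignment costs the largest weight of a violated group, and $f$ is necessarily optimal if it can always be given up at no loss.

If $\mathrm{CSP}(\mathcal H)$ is polynomially solvable, then $\delta_f(S)$ is polynomially computable. To test whether $F^*(S)\le\theta$, we make the constraints of all elements heavier than $\theta$ hard. For $F_f^*(S)$ we also fix the variables of one constraint of $f$ to a violating tuple, trying all choices. By Proposition 1, deciding necessary optimality is then in coNP.

A *violation triple* is a triple $(R,a,b)$ with $R\in\mathcal S$ and tuples $a\notin R$, $b\in R$ of the arity of $R$. We call $\mathcal L$ *weakly absorbing* if for every violation triple there is a polymorphism $\varphi$ of some arity $n+1\ge3$ such that:

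- $\varphi(a,\dots,a,b)\notin R$;
- $\varphi(q_1,\dots,q_n,q)\in Q$ whenever $Q\in\mathcal S$, $q\in Q$ and at most one $q_j$ lies outside $Q$.

The last argument is reserved for an optimal assignment. The operation keeps a violation common to the other $n$ assignments and removes their isolated violations.

The arity of $\varphi$ is not bounded in advance, so we also give a finite condition. A *chain* for $(R,a,b)$ consists of a binary polymorphism $u$ with $u(a,b)\notin R$ and 4-ary polymorphisms $d_1,\dots,d_m$, $m\ge1$, which satisfy the identities

$$\begin{aligned}d_1(x,x,z,y)&=u(x,y),\\ d_i(x,z,z,y)&=d_{i+1}(x,x,z,y)\qquad(i<m),\\ d_m(x,z,z,y)&=u(z,y),\end{aligned}\tag{2}$$

and, for every $i$,

$$d_i(q,t,q',q'')\in Q\quad\text{for all }Q\in\mathcal S,\ \ q,q',q''\in Q\text{ and all tuples }t.\tag{3}$$

The existence of a chain is decidable. For each of the finitely many $u$, it is a reachability question in a finite digraph whose nodes are the ternary operations on $D$.

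**Theorem 1.** *Let $\mathcal L$ be a language and fix $c\ge2$. The following conditions are equivalent.*

*(a) There is $k$ such that, for all instances of $\mathcal{BP}(\mathcal L,c)$, all intervals and all $f$,*

$$\overline\delta_f=\max_{B\subseteq E,\ |B|\le k}\delta_f(S_B^+).\tag{4}$$

*(b) $\mathcal L$ is weakly absorbing.*

*(c) Every violation triple has a chain.*

*Suppose also that $\mathrm{CSP}(\mathcal H)$ is polynomially solvable. If these conditions hold, then $\overline\delta_f$ is polynomially computable. Otherwise, deciding whether $f$ is necessarily optimal is coNP-complete, even if $W_f=[0,0]$ and all other intervals are $[0,1]$.*

The theorem rests on three propositions.

**Proposition 3.** *If $\mathcal L$ is weakly absorbing, then for every $c\ge1$ the essential blockers in $\mathcal{BP}(\mathcal L,c)$ have bounded size.*

PROOF. See Appendix A. □

**Proposition 4.** *If every violation triple has a chain, then $\mathcal L$ is weakly absorbing.*

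PROOF. See Appendix A. □

**Proposition 5.** *Suppose that some violation triple has no chain. Given a CNF formula, one can construct in polynomial time an instance of $\mathcal{BP}(\mathcal L,2)$ and an element $f$, with $W_f=[0,0]$ and all other intervals $[0,1]$, such that $\overline\delta_f=1$ if the formula is satisfiable and $\overline\delta_f=0$ otherwise. Moreover, on these instances (4) fails for every fixed $k$.*

PROOF. See Appendix A. □

PROOF OF THEOREM 1. Propositions 1 and 3 give (b)⇒(a), Proposition 5 gives (a)⇒(c), and Proposition 4 gives (c)⇒(b). Formula (4) requires $O(|E|^k)$ evaluations of $\delta_f(S)$. If the conditions fail, then Proposition 5 gives coNP-hardness. □

The equivalence of (a)–(c) uses no complexity assumption. In the hard case $\overline\delta_f$ cannot be approximated within any factor, unless P = NP.

Let us illustrate the boundary. Take a finite range of integers as $D$, let $\mathcal H$ consist of intervals and linear inequalities in two variables, and let the intervals be soft. The median of three arguments serves as $\varphi$, so (4) holds.

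A single soft set with a gap can change this. Let $D=\{0,1,2\}$ and $\mathcal S=\{\{0\},\{0,2\}\}$, and allow the hard constraint $x\le x'+1$. Impose $x_{i-1}\le x_i+1$ for $i=1,\dots,n$ and $x_n=0$. Let $f$ carry $x_0=0$, and let $e_i$ carry $x_i\in\{0,2\}$ for $0\le i<n$. Then $\{e_0,\dots,e_{n-1}\}$ is a blocker. The assignments $(2,\dots,2,1,0,\dots,0)$ show that it is minimal, and the zero assignment avoids it. By Proposition 3, this language falls on the hard side of Theorem 1.

### 3.3. 0-1 programming problems

Assume now that $\{0,1\}\subseteq D$ and that the unary relation $\{0,1\}$ belongs to $\mathcal H$. An instance of $\mathcal{BP}_{01}(\mathcal H)$ consists of hard constraints and a set $E$ of variables constrained to $\{0,1\}$. The other variables are auxiliary and have no weight. A feasible assignment $\mathbf x$ yields the solution $X(\mathbf x)=\{e\in E:\mathbf x(e)=1\}$. As before, $\delta_f(S)$ is computed by fixing variables and solving $\mathrm{CSP}(\mathcal H)$.

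Let $\mathcal K$ be the set of restrictions of the polymorphisms to $\{0,1\}$.

**Theorem 2.** *Suppose that $\mathrm{CSP}(\mathcal H)$ is polynomially solvable. Exactly one of the following cases holds for $\mathcal{BP}_{01}(\mathcal H)$.*

*(i) $\mathcal K$ contains one of the operations (1). Then $\overline\delta_f=\max_{e\in E}\delta_f(S^+_{\{e\}})$, and this value is polynomially computable.*

*(ii) $\mathcal K$ is generated by $x+x'+y\bmod2$. Then necessary optimality is polynomially decidable, and $\overline\delta_f$ can be approximated within $2|E|$ in polynomial time. For every fixed $\epsilon\in(0,1)$, approximating it within $|E|^{1-\epsilon}$ is NP-hard.*

*(iii) $\mathcal K$ is of neither kind. Then deciding necessary optimality is coNP-complete, even if $W_f=[0,0]$ and all other intervals are $[0,1]$.*

PROOF. See Appendix A. □

Case (i) includes Horn clauses, 2-clauses, and covering constraints combined with precedence constraints. The algorithm of case (ii) applies to all systems of linear equations modulo 2, and so, for instance, to $T$-joins. Case (iii) already occurs for the single inequality $x\le x'+x''$ on 0-1 variables, whose deterministic problem is solved by unit propagation.

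Case (ii) also shows that the hardness part of Theorem 1 needs $c\ge2$, unless P = NP. Take linear equations modulo 2 with $\mathcal S=\{\{0\}\}$. The equation $f=z_1+\dots+z_n$ has the essential blocker $\{z_1,\dots,z_n\}$, so this language is not weakly absorbing. Yet for $c=1$ necessary optimality is polynomially decidable.

## 4. Bottleneck constraint problems with fuzzy-valued weights

Let the weights be trapezoidal fuzzy intervals with rational parameters and nonnegative supports. The endpoints of their $\lambda$-cuts are linear functions of $\lambda\in[0,1]$. Write $\overline\delta_f^\lambda$ for the maximal deviation under these cuts. Following [2], the degree of necessary optimality is

$$\mathrm N(f\text{ is optimal})=1-\inf\{\lambda\in[0,1]:\overline\delta_f^\lambda=0\},$$

and it equals $0$ if there is no such $\lambda$.

**Corollary 1.** *Suppose that $\mathrm{CSP}(\mathcal H)$ is polynomially solvable. For weakly absorbing languages with fixed $c$, and in cases (i) and (ii) of Theorem 2, $\mathrm N(f\text{ is optimal})$ can be computed exactly in polynomial time. For the other languages with $c\ge2$, and in case (iii), it is coNP-hard to distinguish degree 1 from degree 0.*

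PROOF. By Proposition 2, whether $\overline\delta_f^\lambda=0$ depends only on the order, including ties, of the number $0$ and the $2|E|$ endpoints. This order changes at $O(|E|^2)$ rational values of $\lambda$. It suffices to test these values, the values $0$ and $1$, and one point in each gap between them. Hardness follows because closed intervals are trapezoidal fuzzy intervals. □

## 5. Conclusions

We have answered the two questions of [2] for finite languages with constants and a polynomial deterministic problem, when the elements are 0-1 variables or groups of at most $c\ge2$ soft constraints. For groups, the way in which matroids were handled is the only possible one, unless P = NP: every tractable language has a worst scenario with boundedly many raised weights. For 0-1 variables the only exception is linear algebra modulo 2. It also shows that recognizing zero deviation can be much easier than estimating the deviation.

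We have not classified $\mathcal{BP}(\mathcal L,1)$ for arbitrary soft relations. Weak absorption remains sufficient for tractability there, but it is not necessary.

## Appendix A.

**Proof (Proposition 3).** Choose an operation $\varphi$ for each violation triple, and let $n_0\ge2$ bound the corresponding numbers $n$. Let $r$ bound the arities in $\mathcal S$. Suppose that $B$ is essential and $|B|>c|D|^rn_0$. Take a feasible $\mathbf y$ with $X(\mathbf y)\cap B=\emptyset$. Since $B$ is a blocker, $f\notin X(\mathbf y)$.

By minimality, for each $e\in B$ there is a feasible $\mathbf x^e$ with $f\in X(\mathbf x^e)$ and $X(\mathbf x^e)\cap B=\{e\}$. At least $n_0$ of these assignments violate the same constraint of $f$ by the same tuple $a$. Let $R$ be the relation of this constraint, and let $b\in R$ be the tuple that $\mathbf y$ gives to its variables.

Apply the operation for $(R,a,b)$ to $n$ of these assignments and to $\mathbf y$. The result $\mathbf x$ is feasible, and $f\in X(\mathbf x)$. Every constraint of an element of $B$ is satisfied by $\mathbf y$ and by all but at most one of the $n$ assignments. Hence it is satisfied by $\mathbf x$. So $X(\mathbf x)\in\Phi_f$ misses $B$, a contradiction. □

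**Proof (Proposition 4).** Fix a violation triple $(R,a,b)$. The binary polymorphisms form a finite monoid $M$ under the product

$$(vu)(x,y)=v(u(x,y),y).$$

For $v\in M$, replacing $u$ by $vu$ and each $d_i(x,t,z,y)$ by $v(d_i(x,t,z,y),y)$ preserves (2) and (3). We call this *applying $v$*.

*Step 1: a chain that fixes a violating tuple.* For a tuple $h$, put $O(h)=\{v(h,b):v\in M\}$. We have $h\in O(h)$, and $O(h')\subseteq O(h)$ for $h'\in O(h)$. Choose $a'\in O(a)\setminus R$ with $|O(a')|$ smallest, and write $a'=g(a,b)$ with $g\in M$.

Take a chain $u,d_1,\dots,d_m$ for $(R,a',b)$. The tuple $a''=u(a',b)$ lies in $O(a')\setminus R$. By the choice of $a'$ we get $O(a'')=O(a')$, so $a'=v(a'',b)$ for some $v\in M$. After applying $v$, we may assume that $u$ belongs to the submonoid

$$M'=\{v\in M:v(a',b)=a'\}.$$

*Step 2: removing $u$.* Choose $\rho\in M'$ that minimizes $\sum_{p\in D}|\rho(D,p)|$. Passing to a power, we may assume that $\rho\rho=\rho$. Put $C_p=\rho(D,p)$. Then $p\in C_p$, and $\rho(\cdot,p)$ is the identity on $C_p$.

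The operation $\pi=\rho u\rho$ belongs to $M'$ and satisfies $\pi(C_p,p)=\pi(D,p)\subseteq C_p$. By minimality, equality holds for every $p$, so $\pi(\cdot,p)$ permutes $C_p$. Choose $j\ge1$ such that $\pi^j(\cdot,p)$ is the identity on $C_p$ for all $p$, and put $v=\pi^{j-1}\rho$. Then $v(D,p)\subseteq C_p$, and $(vu)(x,p)=x$ for $x\in C_p$.

Consequently,

$$d_i^p(x,t,z)=v(d_i(x,t,z,p),p)$$

defines ternary operations on $C_p$. By (2), for each $p$ they satisfy the identities of Fact 1. In particular, they are idempotent.

*Step 3: one structure for all values of the last argument.* Let $I$ be the disjoint union of $D$ and the set of triples $(Q,q,l)$, where $Q\in\mathcal S$, $q\in Q$, and $l$ is a coordinate of $Q$. The indices with the same $(Q,q)$ form a *block*. Define $\sigma(p)=p$ for $p\in D$ and $\sigma(Q,q,l)=q(l)$. Put

$$A=\prod_{\iota\in I}C_{\sigma(\iota)},\qquad A_0=\{\alpha\in A:\text{for all }(Q,q),\text{ the block }(Q,q)\text{ of }\alpha\text{ lies in }Q\}.$$

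Note that $\sigma$ itself is a member of $A_0$.

Equip $A$ with all singletons and the following relations. Let $H$ be a member of $\mathcal H$ or the equality relation on $D$, of arity $s$. For all $\iota_1,\dots,\iota_s\in I$ with $(\sigma(\iota_1),\dots,\sigma(\iota_s))\in H$, include

$$H_{\iota_1\dots\iota_s}=\{(\alpha_1,\dots,\alpha_s)\in A^s:(\alpha_1(\iota_1),\dots,\alpha_s(\iota_s))\in H\}.$$

There are finitely many such relations. The set $A_0$ is defined by conditions of the form $(\alpha,\dots,\alpha)\in Q_{\iota_1\dots\iota_s}$, so their polymorphisms preserve it.

Let $\hat d_i$ act on $A$ by $d_i^{\sigma(\iota)}$ in each coordinate $\iota$. It is idempotent. It preserves $H_{\iota_1\dots\iota_s}$, because $d_i$ and $v$ preserve $H$ and their last argument $(\sigma(\iota_1),\dots,\sigma(\iota_s))$ lies in $H$. Condition (3), used on each block, gives $\hat d_i(A_0,A,A_0)\subseteq A_0$. Fact 1 now yields an $n$-ary polymorphism $\psi$ of this structure whose value is in $A_0$ whenever at most one argument is not.

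*Step 4: returning to $D$.* Since $\psi$ preserves the relations that come from equality, its value in coordinate $\iota$ depends only on $\sigma(\iota)$ and on the arguments in that coordinate. Thus there are idempotent operations $\psi_p$ on $C_p$ such that $\psi$ acts by $\psi_{\sigma(\iota)}$ in coordinate $\iota$. Put $\rho'=\rho g$ and

$$\varphi(x_1,\dots,x_n,y)=\psi_y\big(\rho'(x_1,y),\dots,\rho'(x_n,y)\big).$$

We check the three required properties.

First, let $h_1,\dots,h_n,h\in H\in\mathcal H$. Each tuple $\rho'(h_j,h)$ lies in $H$, and its $l$th entry lies in $C_{h(l)}$. Choose $\alpha_{jl}\in A$ having this entry at the index $h(l)\in D\subseteq I$. Then $(\alpha_{j1},\dots,\alpha_{js})\in H_{h(1)\dots h(s)}$ for every $j$. Applying $\psi$ gives $\varphi(h_1,\dots,h_n,h)\in H$. So $\varphi$ is a polymorphism.

Second, $\rho'(a,b)=\rho(a',b)=a'$, and each $\psi_p$ is idempotent. Hence $\varphi(a,\dots,a,b)=a'\notin R$.

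Third, let $q\in Q\in\mathcal S$, and let at most one of $q_1,\dots,q_n$ lie outside $Q$. Obtain $\alpha_j$ from $\sigma$ by replacing the block $(Q,q)$ with $\rho'(q_j,q)$. Then $\alpha_j\in A_0$ whenever $q_j\in Q$, so $\psi(\alpha_1,\dots,\alpha_n)\in A_0$. Its block $(Q,q)$ is $\varphi(q_1,\dots,q_n,q)$, which therefore lies in $Q$. □

**Proof (Proposition 5).** Let $(R,a,b)$ have no chain.

*The selector.* Take a binary table $g$ and the soft constraints $g(q,t)\in Q$ and $g(t,q)\in Q$, for all $Q\in\mathcal S$, $q\in Q$ and all tuples $t$. If one polymorphism $g$ satisfied them all, then

$$u(x,y)=x,\qquad d_1(x,t,z,y)=g(x,t),\qquad d_2(x,t,z,y)=g(t,z)$$

would be a chain. On the other hand, each single constraint is satisfied by a projection. So a minimal unsatisfiable subset of them has at least two members. Make all but two of its members hard. We obtain a fixed instance, the *selector*, with two soft constraints that can be satisfied separately but not together.

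*The construction.* Let the formula have $m\ge1$ nonempty clauses, and let $\ell_{ij}$ be the $j$th literal of clause $i$. For each propositional variable take a new copy of the selector. Name its two soft constraints $s_\ell$ and $s_{\neg\ell}$, after the two literals of that variable.

Take also a binary table $u$ and a 4-ary table $d_{ij}$ for every occurrence $\ell_{ij}$. For all $x,z,y\in D$ and all $j,j'$, identify

- $d_{1j}(x,x,z,y)$ with $u(x,y)$;
- $d_{ij}(x,z,z,y)$ with $d_{i+1,j'}(x,x,z,y)$, for $i<m$;
- $d_{mj}(x,z,z,y)$ with $u(z,y)$.

Let $\Sigma_{ij}$ be the set of soft constraints expressing (3) for $d_{ij}$. The element $f$ carries the single constraint $u(a,b)\in R$. For all $i,j$ and each constraint $\chi\in\Sigma_{ij}$, there is an element carrying $\chi$ and $s_{\ell_{ij}}$. We say that it *belongs to* $(i,j)$. The construction takes polynomial time, since $\mathcal L$ is fixed.

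We use two kinds of assignments to the tables $u$ and $d_{ij}$. Both respect the identifications and the hard constraints.

- In $T_0$, every table is the projection onto its last argument. It satisfies all $\Sigma_{ij}$ and the constraint of $f$.
- In $T_i$, $1\le i\le m$, we put $u(x,y)=x$, and $d_{i'j}(x,t,z,y)$ equals $x$ for $i'<i$, $t$ for $i'=i$, and $z$ for $i'>i$. It satisfies all $\Sigma_{i'j}$ with $i'\ne i$, and it violates the constraint of $f$.

In particular, $\Phi_f\ne\emptyset$. By Proposition 2 with $\nu=1$, it suffices to show that an $(\{f\},E)$-witness exists if and only if the formula is satisfiable.

*The formula is satisfiable.* Fix a satisfying truth assignment. Let $\mathbf y$ be $T_0$ on these tables, and let it satisfy $s_\ell$ for every true literal $\ell$. For each clause $i$ choose a true literal $\ell_{i,j(i)}$. No element belonging to $(i,j(i))$ lies in $Y=X(\mathbf y)$.

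Suppose that a feasible $\mathbf x$ has $f\in X(\mathbf x)\subseteq Y\cup\{f\}$. Then $\mathbf x$ satisfies every $\Sigma_{i,j(i)}$ and has $u(a,b)\notin R$. So its tables $u,d_{1,j(1)},\dots,d_{m,j(m)}$ form a chain, which is impossible. Hence $Y$ is a witness.

*The formula is unsatisfiable.* Let $\mathbf y$ be any feasible assignment. The literals $\ell$ for which it satisfies $s_\ell$ include no complementary pair. So for some clause $i$ all constraints $s_{\ell_{ij}}$ are violated, and all elements belonging to the pairs $(i,j)$ lie in $X(\mathbf y)$. Let $\mathbf x$ agree with $\mathbf y$ on the selectors and with $T_i$ elsewhere. Then $f\in X(\mathbf x)\subseteq X(\mathbf y)\cup\{f\}$. Hence there is no witness.

*Failure of (4).* Take $m>k$ one-literal clauses on distinct variables. Then $\overline\delta_f=1$. If $|B|\le k$, then for some $i$ no element belonging to $(i,1)$ lies in $B$. Combine $T_i$ with selector assignments satisfying all $s_{\ell_{i'1}}$. The resulting solution contains $f$ and has weight $0$ under $S_B^+$. Thus $\delta_f(S_B^+)=0$. □

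**Proof (Theorem 2).** By Fact 2, the cases are exhaustive and exclusive, and in case (iii) every operation of $\mathcal K$ is a disjunction of some of its arguments. The characteristic vectors of the members of $\Phi$ are closed under $\mathcal K$.

*Case (i).* Each operation $\varphi(x,x',y)$ in (1) satisfies $\varphi(1,1,0)=1$ and $\varphi(0,x,0)=\varphi(x,0,0)=0$. Suppose that an essential blocker $B$ has two distinct elements $e,e'$. Take $X,X'\in\Phi_f$ meeting $B$ only in $e$ and only in $e'$, respectively, and take $Y\in\Phi$ missing $B$. Then $\varphi(X,X',Y)$ contains $f$ and misses $B$, a contradiction. The formula follows from Proposition 1.

*Case (ii), the algorithm.* By Proposition 2, it suffices to decide in polynomial time whether an $(L,U)$-witness exists.

The set $\Phi$ is an affine subspace of $\mathrm{GF}(2)^E$, and we can compute it explicitly. Find one member. For each $j$, search for a member that agrees with it on the first $j-1$ coordinates and differs on the $j$th. The differences found form a basis of the direction space.

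Restrict $\Phi$ and $\Phi_f$ to the members included in $U$. If none is left in $\Phi$, there is no witness. If $f\notin L$, the witnesses are exactly the members avoiding $f$. So let $f\in L$, and consider the affine sets

$$P=\{X\setminus L:X\in\Phi\},\qquad P_f=\{X\setminus L:X\in\Phi_f\}\subseteq P,$$

of which the second may be empty. A solution $Y$ is a witness exactly when $Y\setminus L$ includes no member of $P_f$. Hence a witness exists if and only if some inclusion-minimal member of $P$ is outside $P_f$.

Add a new element $e_0$. The linear span of $\{Z\cup\{e_0\}:Z\in P\}$ is the cycle space of a binary matroid. Its cycles through $e_0$ correspond to the members of $P$, and its circuits through $e_0$ to the minimal ones. Let $K$ be the connected component of $e_0$. It is the union of the circuits through $e_0$, and it is computable from the fundamental circuits of one base (see [16] for these standard facts).

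We use the classical observation that every circuit $C\subseteq K$ avoiding $e_0$ is a sum of two circuits through $e_0$. Indeed, choose a circuit $C_1\ni e_0$ that meets $C$, with $|C_1\setminus C|$ smallest. The cycle $C_1\triangle C$ includes a circuit $C_2\ni e_0$. This circuit meets $C$, since otherwise it would be a proper subset of $C_1$. By minimality, $C_2\setminus C=C_1\setminus C$. Also $C_2\cap C$ is disjoint from $C_1$. So $C_1\triangle C_2$ is a nonempty cycle inside $C$, and it equals $C$.

It follows that every cycle inside $K$ containing $e_0$ is a sum of an odd number of circuits through $e_0$. Therefore the affine hull of the minimal members of $P$ is $P_K=\{Z\in P:Z\subseteq K\}$. Since $P_f$ is affine, a witness exists if and only if $P_K\not\subseteq P_f$. Gaussian elimination decides this.

*Case (ii), the lower bound.* The relations $x+x'=1$ and $x+x'+x''=0$ are preserved by $\mathcal K$, so they can be expressed. Longer sums are expressed with auxiliary partial sums.

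Take a CNF formula with $N$ literal occurrences $\ell_{ij}$, and an integer $\kappa\ge1$. For $h=1,\dots,\kappa$, introduce elements $z^h_\ell$ for both literals of each variable, $g^h_{ij}$ for each occurrence, and $t^h_i$ for each clause. Impose, modulo 2,

$$z^h_\ell+z^h_{\neg\ell}=1,\qquad g^h_{ij}=z^h_{\ell_{ij}}+t^h_i,\qquad f=\sum_{h,i}t^h_i .$$

The elements $z$ and $g$ have the interval $[0,\kappa+1]$. The element $t^h_i$ has $[h,h]$, and $f$ has $[0,0]$.

Suppose that the formula is satisfiable, and fix a satisfying assignment. Let $Y$ be the solution with all $t^h_i=0$ and with $z^h_\ell=1$ exactly for the false literals. Under $S^+_{E\setminus Y}$ we have $F^*=0$. A solution of weight at most $\kappa$ uses no element $z$ or $g$ outside $Y$, so it has the same values of $z$. If it had $t^h_i=1$, it would contain $g^h_{ij}\notin Y$ for a true literal $\ell_{ij}$. Thus it does not contain $f$, and $\overline\delta_f=\kappa+1$.

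Suppose that the formula is unsatisfiable, and let $Y$ be optimal under a scenario $S$. If $f\in Y$ or $F^*(S)\ge\kappa$, then $\delta_f(S)\le1$. Otherwise put $h=\lfloor F^*(S)\rfloor+1\le\kappa$. No $t^h_i$ is in $Y$, so $g^h_{ij}=z^h_{\ell_{ij}}$ for all $i,j$. For some clause $i$ all these values equal $1$. Delete its elements $g^h_{ij}$ from $Y$, and add $t^h_i$ and $f$. This gives a solution of weight at most $h\le F^*(S)+1$. Hence $\overline\delta_f\le1$.

Finally, $|E|\le5\kappa N$. For $\kappa=(5N)^{\lceil1/\epsilon\rceil}$ the construction is polynomial and $|E|^{1-\epsilon}\le\kappa^{1-\epsilon^2}<\kappa+1$.

*Case (iii).* The relation $\neg x\vee x'\vee x''$ is closed under disjunction, so it can be expressed. With constants it gives implications and positive 2-clauses.

Given a CNF formula with $m\ge1$ nonempty clauses, take the elements $f$ and $z_\ell$, for all literals $\ell$. Take auxiliary 0-1 variables $t_1,\dots,t_m$ and $s_1,\dots,s_m$, and let $s_0$ stand for $f$. Impose

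$$z_\ell\vee z_{\neg\ell},\qquad t_i\to z_\ell\ \ (\ell\text{ in clause }i),\qquad s_{i-1}\to(t_i\vee s_i),\qquad s_m=0.$$

The solutions are the sets that contain some $z_\ell$ of each complementary pair and that, if they contain $f$, contain all $z_\ell$ of some clause. Give $f$ the interval $[0,0]$ and the other elements $[0,1]$.

If the formula is satisfiable, then the set of $z_\ell$ with $\ell$ false under a satisfying assignment is an $(\{f\},E)$-witness. If it is not, then every solution $Y$ contains all $z_\ell$ of some clause, so $Y\cup\{f\}\in\Phi_f$ and there is no witness. Proposition 2 gives coNP-hardness, and Proposition 1 gives membership in coNP. □
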